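# Reassembling Diffusion: The Exchange Rate Between Shuffled Partial Views and Full-Resolution Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Patches, thumbnails and short clips are often cut from a common pool of sources and stored with no record of which pieces belong together. We ask how many full-resolution samples such data are worth for learning a generative model.

First, let $n$ images each be cut into $I$ labelled views, with $I$ arbitrary. Suppose that every cut between the views carries $4\log(2In^2)$ nats of Rényi information for each adjacent pair it separates. Then, for any finite model class containing the data law, maximum likelihood on the shuffled views obeys the usual error bound for $n$ intact images, with the same leading constant.

Second, for any fixed number of views, any Poisson pattern of sharing and any two laws, we give an explicit divergence that bounds the testing exponent from below, up to logarithms. When sharing is partial, it also determines the Hellinger distance up to constants. This yields a generalization bound for every finite model class, and a minimax lower bound. For data with many independent channels, and views kept independently with a fixed probability below one, the two bounds match to first order in the exponent. The views are then worth $\min_\pi n^{2-|\pi|}e^{K_\pi}$ full-resolution samples, where $K_\pi$ is the information lost by splitting the views along the partition $\pi$. The results are statistical and do not provide an efficient algorithm.

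## 1 Introduction

Diffusion models need large training sets, and high-resolution images and long videos are scarce. Ma (2025) proposed to supplement a few full-resolution samples with large datasets of partial views. That method trains one denoiser per view and then fits a residual denoiser on the full-resolution samples. Ma asks how far partial views can improve data efficiency, and argues that the full-resolution data needed are proportional to the correlation that the views fail to capture.

We answer this question by using a feature of Ma's setting that the method leaves unused: the view datasets may share their source images. In Ma's experiment, all patches come from the same 5,000 or so images, with the links between patches erased. Training on each view separately extracts only its marginal law. Taken together, however, the datasets form a heap of jigsaw puzzles, and the heap carries information about the joint law.

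The difficulty is that the law is unknown, so the learner has no rule for deciding which pieces fit. A wrong model may explain the heap by assembling it differently. With three or more views, wrong assemblies can also be partly right, and every partition of the views gives its own kind of false image. Our contributions are as follows.

- **Shuffling is free for strongly dependent views (Theorem 1).** This holds for any number of views when all datasets share the same images. It needs a logarithmic amount of information between adjacent views, assumed only of the true law.
- **An information formula (Theorem 2).** For a fixed number of views under Poisson sampling, one explicit divergence controls how well the views distinguish two arbitrary laws. The lower bound is exponential, which is what learning over a large class requires. The converse assumes partial sharing.
- **The exchange rate (Theorems 3 and 4, Corollary 5).** We bound the error for every finite model class and prove a worst-case converse under partial sharing. For data with many independent channels, the bounds identify the exponent of the exchange rate.

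When sources are shared, correlation between the views therefore increases their value. The exchange rate also shows that, with at least three views, a larger pool can be worth less than a smaller one.

## 2 Related Work

Daras et al. (2023) and Kawar et al. (2023) train diffusion models on corrupted samples, under conditions that let the corrupted observations identify the clean law. Ma (2025) considers views whose marginals do not identify it. We keep that setting and use the dependence between the datasets.

Two unlinked files with common sources form a *broken sample* (DeGroot and Goel, 1980). Bai and Hsing (2005) and Jiao, Wu and Xu (2025) determine when a known two-view law can be distinguished from independence. Gong, Wu and Xu (2026) treat the detection of an unknown linear dependence. Bi, Schmitzer and Stier (2026) estimate a parametric two-view density from many separately broken batches. We study a single batch with many views, compare two arbitrary laws, and learn over an arbitrary finite class.

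Another line of work recovers the links themselves. Cullina, Mittal and Kiyavash (2018) do so for two files, using singular values of the entrywise square root of the joint law. These also appear in Theorem 1. Wang and Hu (2026) show that multi-view matching is governed by the shared information of Chan et al. (2015). Gaussian matching with unknown rotations is studied in arXiv:2612.35029. Shared information reappears in Corollary 5 as the point where our exchange rate first falls below $n$. Our bounds also describe learning beyond that point.

The proofs use an operator bound for tensor networks in the manner of Mingo and Speicher (2012), and the control representation of Poisson entropy (Budhiraja, Dupuis and Maroulas, 2011; Klartag and Lehec, 2019). The degree and deletion arguments are in the spirit of Kim and Vu (2000) and Janson and Ruciński (2004).

## 3 Preliminary

### 3.1 Diffusion models

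An image $X\in[-U,U]^m$ has law $P$. Write $\mathrm{Aff}(P,P')=\int\sqrt{dP\,dP'}$ and $H^2=1-\mathrm{Aff}$, so that $H^2\le \mathrm{TV}\le\sqrt2H$. Let $Y=X+\sigma Z$ with $Z$ standard Gaussian. The denoiser of $P$ is $f_P(y)=\mathbb E_P[X\mid Y=y]$. At every noise level,

$$\mathbb E_P\|f_P(Y)-f_{P'}(Y)\|^2\le 32\,mU^2H^2(P,P').\tag{1}$$

Indeed, the triangle and data processing inequalities bound the mean squared Hellinger distance between the two posteriors by $4H^2(P,P')$. The posterior means differ by at most $2\sqrt mU$ times the total variation distance between the posteriors. Our bounds on laws thus give bounds on denoisers.

### 3.2 Notation and sampling

The views are $X_i=A_iX\in\mathcal X_i$ for $i\in[I]$, with $I\ge2$. They may overlap. We assume that together they determine $X$, and identify $P$ with their joint law.

For $S\subseteq[I]$, $P_S$ is the marginal on $\mathcal X_S=\prod_{i\in S}\mathcal X_i$, and $\Pi(S)$ is the set of partitions of $S$. The symbol $\lesssim$ hides constants that depend only on $I$.

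We use two sampling models. In both, the source images are independent draws from $P$.

- **Complete sharing.** Exactly $n$ images each contribute one view to every dataset.
- **Poisson sharing.** Independently for each nonempty $C\subseteq[I]$, a Poisson($n_C$) number of images contribute to exactly the datasets in $C$. We fix $n\ge\max(3,\sum_Cn_C)$. The mean number of images common to all datasets in $S$ is $\bar n_S=\sum_{C\supseteq S}n_C$.

Poisson sharing includes datasets with no common source. It also includes *random sharing*, in which each view of a Poisson($n$) pool is kept independently with probability $q$. In that case $\bar n_S=nq^{|S|}$.

The learner knows the sampling parameters and sees $I$ unordered multisets $\mathcal S_1,\dots,\mathcal S_I$. Their joint law is denoted $B_P$. The learner also sees an independent set $\mathcal S_0$ of $N\ge0$ full-resolution images.

### 3.3 Model classes and additional assumptions

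**Assumption 1.** Fix $\gamma\in(0,1/3)$. The model class $\mathcal F$ is a finite set of laws, one of which is within total variation $\gamma/(n+N)$ of $P$. We put $\Lambda=\log(2|\mathcal F|/\gamma)$.

For example, $\mathcal F$ may be a fine cover of the laws generated by a diffusion architecture. Then $\log|\mathcal F|$ is a log covering number.

The next assumption is used only for converses.

**Assumption 2 (partial sharing).** For some $\delta\in(0,1]$, we have $n_C\ge\delta\,\bar n_C$ for all nonempty $C$.

Random sharing with $q<1$ satisfies it with $\delta=(1-q)^{I-1}$.

## 4 Reassembling Diffusion

We fit one model to all the datasets jointly. Its likelihood sums over every way of assembling the views into images.

**Algorithm 1.**

1. For each $Q\in\mathcal F$, evaluate the likelihood $\mathcal L_Q$ of the data under $B_Q\otimes Q^{\otimes N}$.
2. Return a maximizer $\widehat P$ and its denoiser $f_{\widehat P}$.

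The standard likelihood argument reduces the analysis to affinities.

**Lemma 1.** Under Assumption 1, with probability at least $1-3\gamma$,

$$-\log \mathrm{Aff}(B_P,B_{\widehat P})+NH^2(P,\widehat P)\le\Lambda .$$

*Proof.* Couple the images one by one. This shows that some member of $\mathcal F$ has a data law within total variation $\gamma$ of the true one. Its likelihood is therefore at least $\mathcal L_P/2$ with probability at least $1-2\gamma$. For any $Q$, Markov's inequality gives

$$\Pr(\mathcal L_Q\ge\mathcal L_P/2)\le\sqrt2\,\mathrm{Aff}(B_P,B_Q)\,\mathrm{Aff}(P,Q)^N .$$

If $Q$ violates the stated inequality, this is at most $\gamma/|\mathcal F|$. Take a union bound. ∎

## 5 Theoretical Analysis

We first treat strongly dependent views, with explicit constants for every $I$. We then treat arbitrary laws for fixed $I$ and derive the exchange rate.

### 5.1 Strongly dependent views

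For $\emptyset\ne S\subsetneq[I]$, the information across the cut $S$ is

$$J_S=-2\log\sup_{Q_1,Q_2}\mathrm{Aff}(P,Q_1\otimes Q_2),$$

where $Q_1$ and $Q_2$ range over laws on $\mathcal X_S$ and $\mathcal X_{S^c}$. This is the Rényi information of order $1/2$ of Lapidoth and Pfister (2019). For a partition $\pi$ with $k\ge2$ blocks, let $J_\pi$ be the average of $J_S$ over all unions $S$ of $\lfloor k/2\rfloor$ blocks. Define

$$\varepsilon_n=\sum_{\pi\in\Pi([I]),\ |\pi|\ge2}(n-1)(n-2)\cdots(n-|\pi|+1)\,e^{-J_\pi/2}.$$

This quantity depends on $P$ and not on the competing model.

**Theorem 1.** Under complete sharing, for all $I$, $n$, $P$ and $P'$,

$$\mathrm{Aff}(P,P')^n\le\mathrm{Aff}(B_P,B_{P'})\le\big(\mathrm{Aff}(P,P')+\varepsilon_n\big)^n.\tag{2}$$

Suppose also that, for some connected graph on the views, every cut satisfies $J_S\ge4\log(2In^2)\,|\partial S|$. Here $\partial S$ is the set of edges leaving $S$. Then $\varepsilon_n\le1/n$, and under Assumption 1, with probability at least $1-3\gamma$,

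$$H^2(P,\widehat P)\le\frac{\Lambda+1}{n+N}.$$

*Proof.* See Appendix B. ∎

For $n+N$ intact images, the argument of Lemma 1 gives $\Lambda/(n+N)$. Shuffling thus adds only $1$ to the numerator, and $N=0$ is allowed.

The hypothesis holds, for instance, if adjacent views share a symbol that is uniform on at least $(2In^2)^4$ values, independently across edges. For $n=5000$ and $I=16$, it asks for about 82 nats per adjacent pair. We have not measured this quantity on real images.

### 5.2 The information in arbitrary views

Under Poisson sharing, put $\kappa_S=\bar n_SP_S$ and $\kappa'_S=\bar n_SP'_S$. Define

$$\rho_S(\kappa)=\sum_{\pi\in\Pi(S)}\ \bigotimes_{C\in\pi}\kappa_C .$$

Consider all tuples formed by taking one sample from each dataset in $S$. Their mean measure is $\rho_S(\kappa)$. The term indexed by $\pi$ counts tuples whose sources agree exactly within the blocks of $\pi$. In particular, $\kappa_S$ counts the genuine tuples. Set

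$$D(P,P')=\sum_{\emptyset\ne S\subseteq[I]}\int\frac{(\kappa_S-\kappa'_S)^2}{\rho_S(\kappa+\kappa')},$$

where $\int\alpha^2/\beta$ means $\int(d\alpha/d\beta)^2\,d\beta$.

**Theorem 2.** Under Poisson sharing, the following hold for all laws $P$ and $P'$.

(a) Without further assumptions,

$$-\log\mathrm{Aff}(B_P,B_{P'})\gtrsim\max\Big\{\min(1,D),\ \frac{D}{(\log n)^{I-1}}\Big\}.$$

(b) Under Assumption 2, $H^2(B_P,B_{P'})\lesssim\delta^{-I}D$.

In particular, under Assumption 2, $H^2(B_P,B_{P'})$ equals $\min(1,D)$ up to factors depending only on $I$ and $\delta$.

*Proof.* See Appendices C and D. ∎

The theorem needs no densities, and its constants do not depend on the dimension.

### 5.3 Generalization error bound for general cases

Define the *worth* of the views at an image $x$ by

$$w(x)=\bar n_{[I]}\,\frac{d\kappa_{[I]}}{d\rho_{[I]}(\kappa)}(x),$$

with $w=0$ if $\bar n_{[I]}=0$. It is the mean number of fully shared images, multiplied by the fraction of assemblies at $x$ that are genuine. Under random sharing,

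$$w(x)=\frac{q^I}{\sum_{\pi\in\Pi([I])}n^{|\pi|-2}e^{-i_\pi(x)}},\qquad i_\pi=\log\frac{dP}{d\bigotimes_{C\in\pi}P_C},\tag{3}$$

where $i_\pi=+\infty$ on the singular part of $P$.

**Theorem 3.** Assume Poisson sharing and Assumption 1. With probability at least $1-3\gamma$, for every $v>0$,

$$\mathrm{TV}(P,\widehat P)\le P(w<v)+C_I\sqrt{\frac{\Lambda}{N+v/(\log n)^{I-1}}}\,,$$

where $C_I$ depends only on $I$. Under complete sharing with $n\ge3$, the same bound holds with $q=1$ in (3) and with $\Lambda+\log(e\sqrt n)$ in place of $\Lambda$.

*Proof.* See Appendix E. ∎

So if $w\ge v$ with high probability, the views count as $v$ full-resolution samples, up to logarithms. This holds for every model class, even when most assemblies that look plausible are false.

### 5.4 A lower bound

For the converse, we give each view one extra pixel, uniform on $[-U,U]$ and independent of everything else. This leaves $w$ unchanged. It ensures that there is room for an interaction among all the views.

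Let $\mathcal N(P)$ be the set of laws that have a density in $[1/2,3/2]$ with respect to $P$ and agree with $P$ on every proper subset of the views.

**Theorem 4.** Assume Poisson sharing and Assumption 2. Let $P$ be any law with these extra pixels, and let $v>0$ satisfy $P(w\le v)\ge1/2$. For every integer $d\ge1$ there is a class $\mathcal F\subseteq\mathcal N(P)$ of size $2^d$ such that every estimator $\widetilde P$ satisfies

$$\max_{Q\in\mathcal F}\ \mathbb E_Q\,\mathrm{TV}(Q,\widetilde P)\gtrsim\delta^{I/2}\min\Big\{1,\sqrt{\frac d{N+v}}\Big\}.$$

*Proof.* See Appendix F. ∎

### 5.5 The exchange rate

Fix a law $\mu$ of $I$ views with finite total correlation, and put $k_\pi=\mathrm{KL}(\mu\,\|\bigotimes_{C\in\pi}\mu_C)$. Let $P_b$ consist of $b$ independent channels with law $\mu$, together with the extra pixels. Splitting $P_b$ along $\pi$ loses $K_\pi=bk_\pi$ nats.

Use random sharing with fixed $q\in(0,1)$ and pool size $n=e^{Rb}$, where $R>0$. Define

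$$E(R)=\min_{\pi\in\Pi([I])}\big\{k_\pi-(|\pi|-2)R\big\},\qquad\text{so that}\qquad e^{bE(R)}=\min_\pi n^{2-|\pi|}e^{K_\pi}.$$

**Corollary 5.** Fix $\alpha>0$, put $d=\lceil e^{\alpha b}\rceil$, and let $b\to\infty$.

(a) Suppose $\alpha<E(R)$. For any true law in $\mathcal N(P_b)$, and any class of size at most $2^d$ containing it, the total variation error of Algorithm 1 tends to zero in probability, even with $N=0$.

(b) Suppose $\alpha>E(R)$. There are classes of size $2^d$ in $\mathcal N(P_b)$ whose minimax total variation risk tends to zero only if $N/d\to\infty$.

*Proof.* See Appendix F. ∎

The condition $N/d\to\infty$ already suffices without any views. Three consequences follow.

1. The identity $E(R)=R$ holds exactly when $R$ is at most the shared information $k_*=\min_{|\pi|\ge2}k_\pi/(|\pi|-1)$. Up to that point, shuffling costs nothing in the exponent.
2. With two views, $E(R)=\min(R,k_*)$. The worth of the views saturates at the exponential of their mutual information.
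3. With three or more views, $E(R)\to-\infty$ as $R$ grows. If $0<\alpha<k_*$, a class that is hard for large $R$ by (b) is learnable at $R=k_*$ by (a). The learner cannot undo this by subsampling, because the links between the views are unknown.

## 6 Conclusion and Future Work

Partial views with common sources can supply the joint structure that their marginals lack. When they are strongly dependent, they replace full-resolution samples one for one. For fixed $I$, their value in general is controlled by the fraction of assemblies that are genuine.

Several limitations remain. Algorithm 1 is not efficient, and we report no experiments. The converses require partial sharing, and Theorem 2(b) does not bound large testing exponents from above. We do not know whether the logarithms in Theorem 2(a) are necessary. We also keep the position of each patch, which Ma's experiment discards. It would be useful to know when a few intact images make reassembly computationally feasible.

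# Appendix

## A Auxiliary lemmas used in the proofs

### A.1 Reduction to finite alphabets

We also need a version of $D$ in which false assemblies are counted under $P$ only:

$$\widetilde D=\sum_{S\neq\emptyset}\widetilde D_S,\qquad \widetilde D_S=\int\frac{(\kappa_S-\kappa_S')^2}{\rho_S(\kappa)+\kappa'_S}.$$

Quantize each $\mathcal X_i$ along refining finite partitions that generate its Borel sets. Affinities converge by martingale convergence. This includes $\mathrm{Aff}(B_P,B_{P'})$, since the cell counts generate the $\sigma$-field of a finite multiset.

Quantization commutes with products of measures, and the Radon–Nikodym derivatives in $D$ and $\widetilde D$ are bounded by one in absolute value. Hence $D$ and $\widetilde D$ converge as well.

The quantities $J_S$ also converge. By data processing, quantization can only increase the supremum that defines $J_S$. For the other direction, let $Q=P_S\otimes P_{S^c}$, and let $\ell_j$ be the likelihood ratio of $P$ to $Q$ at quantization level $j$. Then $\sqrt{\ell_j}\to\sqrt\ell$ in $L^1(Q)$, where $\ell$ is the density of the absolutely continuous part of $P$.

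Given quantized laws $Q_1,Q_2$, discard the cells where $Q_1>MP_S$ or $Q_2>MP_{S^c}$. This lowers the affinity by at most $2M^{-1/2}$. What remains is

$$\int\sqrt{\ell_jf_1f_2}\,dQ\le e^{-J_S/2}+M\|\sqrt{\ell_j}-\sqrt\ell\|_{L^1(Q)},$$

where $f_1,f_2\le M$ are subprobability densities. Let $j\to\infty$ and then $M\to\infty$.

It therefore suffices to prove (2), Theorem 2 and Lemma 2 below for finite alphabets. We assume finite alphabets in those proofs.

### A.2 Poisson processes

Let $\omega$ be a Poisson process with intensity $\nu$ on a finite set. Write $\nabla_zF(\omega)=F(\omega+z)-F(\omega)$. We use two identities (Last and Penrose, 2017, Theorems 4.4 and 18.6).

The *Mecke equation* says that, for $F\ge0$,

$$\mathbb E\sum_{(z_1,\dots,z_k)}F(\omega,z_1,\dots,z_k)=\sum_{z}\nu^{\otimes k}(z)\,\mathbb EF(\omega+z_1+\dots+z_k,z).$$

The left sum runs over ordered tuples of distinct points of $\omega$, counted with multiplicity.

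The *Fock space identity* says that, for square integrable $F$,

$$\operatorname{Var}F=\sum_{k\ge1}\frac1{k!}\,\big\|\mathbb E\nabla_{z_1}\cdots\nabla_{z_k}F\big\|^2_{L^2(\nu^{\otimes k})}.\tag{4}$$

### A.3 The algebra of partial images

A *partial image* is a point of $\mathcal X_B$ for some $B\subseteq[I]$, called its domain. Consider the commutative algebra with the partial images as a basis. The product of two partial images is their union if their domains are disjoint, and zero otherwise. The empty partial image is $1$.

An element $u$ of the algebra has a component $u_B$, a function on $\mathcal X_B$, for each $B$. Inequalities between elements are coefficientwise.

For $z\in\mathcal X_C$, put

$$e_z=\sum_{\emptyset\ne B\subseteq C}z_B,\qquad\text{so that}\qquad 1+e_z=\prod_{i\in C}(1+z_i).$$

Restrict each source image to its retained views. The results form a Poisson process $\omega$ on the nonempty partial images, with intensity $\nu=n_CP_C$ on $\mathcal X_C$. The observed data are encoded by

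$$\eta(\omega)=\prod_{z\in\omega}(1+e_z)=\prod_{i}\Big(1+\sum_{x\in\mathcal S_i}x\Big).$$

We have $\sum_z\nu(z)e_z=\kappa$ and $\mathbb E\eta=e^\kappa$, and $(e^\kappa)_S=\rho_S(\kappa)$. The exponential series terminates.

From now on write

$$\bar\kappa=\kappa+\kappa',\quad \rho=e^{\bar\kappa},\quad \Delta=\kappa'-\kappa,\quad h_S=\Delta_S/\rho_S,\quad D_S=\sum h_S^2\rho_S,$$

with $0/0=0$. Then $|h_S|\le1$ and $D=\sum_SD_S$.

Two facts are immediate. First, $\rho_S\ge\prod_{C\in\pi}\rho_C$ for every $\pi\in\Pi(S)$. Second, the marginal of $\bar\kappa_S$ on a nonempty $B\subseteq S$ is at most $\bar\kappa_B$. Since $|h_S|\rho_S\le\bar\kappa_S$, they imply, for $\emptyset\ne B\subseteq S$,

$$\sum_{x_{S\setminus B}}|h_S(x)|\,\rho_{S\setminus B}(x_{S\setminus B})\le1\quad\text{for every }x_B,\tag{5}$$

$$\sum_x|h_S(x)|\,\rho_S(x)\,h_B(x_B)^2\le D_B.\tag{6}$$

For (5), the sum is at most $\bar\kappa_B(x_B)/\rho_B(x_B)$, and it vanishes if $\rho_B(x_B)=0$. For (6), the sum is at most $\sum\bar\kappa_Bh_B^2$.

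**Lemma 2.** $\widetilde D\lesssim D$.

*Proof.* Put $r=e^\kappa$ and $E_C=\{\kappa'_C>2r_C\}$. On $E_C$, the summand of $\widetilde D_C$ is at least $\bar\kappa_C/9$. Hence $\bar\kappa_C(E_C)\le9\widetilde D_C$.

The summand of $\widetilde D_S$ is always at most $\bar\kappa_S$. So the points $x$ with $x_C\in E_C$ for some nonempty $C\subsetneq S$ contribute at most $9\sum_{C\subsetneq S}\widetilde D_C$.

At every other point, $\bar\kappa_C\le3r_C$ for all such $C$. There $\rho_S\lesssim r_S+\kappa'_S$. It follows that $\widetilde D_S\lesssim D_S+\sum_{C\subsetneq S}\widetilde D_C$. Induct on $|S|$. ∎

## B Proof of Theorem 1

The left inequality in (2) is data processing.

For the right inequality, arrange the views in an $n\times I$ array. Put $p=P^{\otimes n}$ and $p'=P'^{\otimes n}$. Observing the multisets is equivalent to observing the array after an independent uniform permutation of each column.

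Both $p$ and $p'$ are invariant under a common permutation of the rows. It is therefore enough to average over the group $G$ of column permutations $\sigma=(\sigma_1,\dots,\sigma_I)$ with $\sigma_1=\mathrm{id}$. Subadditivity of the square root gives

$$\mathrm{Aff}(B_P,B_{P'})\le\frac1{|G|}\sum_{\sigma,\sigma'\in G}\sum_x\sqrt{p(\sigma x)p'(\sigma'x)}=\sum_{\sigma\in G}Z_\sigma,\qquad Z_\sigma=\sum_x\sqrt{p(x)p'(\sigma x)}.$$

The number $Z_\sigma$ is the value of a tensor network. It has $n$ nodes carrying $\sqrt P$ and $n$ nodes carrying $\sqrt{P'}$. For each view $i$, a wire joins $P$-node $a$ to $P'$-node $\sigma_i(a)$.

Let $\pi_a$ be the partition of $[I]$ into the level sets of $i\mapsto\sigma_i(a)$. If $|\pi_a|=1$, node $a$ and its only neighbour form a separate component, with value $\mathrm{Aff}(P,P')$. Remove these components.

Order the remaining $P'$-nodes in any way. Insert each remaining $P$-node $a$ just after the first $\lfloor|\pi_a|/2\rfloor$ of its $|\pi_a|$ neighbours. Now evaluate the network in this order. Each node acts as an operator from its wires to earlier nodes into its wires to later nodes, tensored with the identity on the other open wires. The value is at most the product of the operator norms.

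A $P'$-node has operator norm at most its Hilbert–Schmidt norm, which is one. For a $P$-node, let $S$ be the set of views wired to earlier nodes. Its operator is the nonnegative matrix $\sqrt{P(x_S,x_{S^c})}$. The norm is attained at nonnegative unit vectors, which are square roots of laws. It therefore equals $e^{-J_S/2}$.

This bound holds for every order of the $P'$-nodes, so we may take its geometric mean over all orders. For each $a$, the set $S$ is then a uniformly random union of $\lfloor|\pi_a|/2\rfloor$ blocks. Thus

$$Z_\sigma\le\prod_{a:|\pi_a|=1}\mathrm{Aff}(P,P')\prod_{a:|\pi_a|\ge2}e^{-J_{\pi_a}/2}.$$

Sum over $\sigma$, dropping the requirement that each $\sigma_i$ be injective. The sum then factorizes over $a$. Exactly $(n-1)\cdots(n-|\pi|+1)$ vectors in $[n]^I$ have first entry $a$ and level sets $\pi$. This proves (2).

For the second claim, put $J=4\log(2In^2)$ and fix a spanning tree of the graph. A random union of $\lfloor k/2\rfloor$ out of $k$ blocks separates two given blocks with probability at least $1/2$. Hence $J_\pi$ is at least $J/2$ times the number of tree edges that join different blocks. Summing over the vectors in $[n]^I$ one tree edge at a time gives

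$$\varepsilon_n\le\big(1+(n-1)e^{-J/4}\big)^{I-1}-1\le e^{1/(2n)}-1\le1/n.$$

By (2), $-\log\mathrm{Aff}(B_P,B_{P'})\ge nH^2(P,P')-1$ for every $P'$. Apply Lemma 1. ∎

## C Proof of Theorem 2(a)

Assume $D>0$. We construct a statistic whose mean gap and variance are both at most of order $D$, with the gap at least of that order. Its tails can be heavy. We show that it concentrates exponentially once a few observed points may be deleted.

**Step 1: the statistic.** Choose $S$ to maximize $(2I^I)^{-|S|}D_S$, and write $D_*=D_S$ and $g=h_S$. Then $D\lesssim D_*$, and $D_C\le D_*/(2I^I)$ for every $C\subsetneq S$.

For an element $u$ of the algebra, put $\langle u\rangle=\sum gu_S$ and $[u]=\sum|g|u_S$. Define

$$T(\eta)=\langle\eta\,e^{-\kappa}\rangle .$$

Under $P$, its mean is $\langle1\rangle=0$. Under $P'$, its mean is

$$\langle e^\Delta\rangle=D_*+\sum_{\pi\in\Pi(S),\,|\pi|\ge2}\Big\langle\prod_{C\in\pi}\Delta_C\Big\rangle .$$

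If $C_1,C_2$ are two blocks of $\pi$, then $|\prod_C\Delta_C|\le\frac12(h_{C_1}^2+h_{C_2}^2)\rho_S$. By (6), each term of the sum is at most $D_*/(2I^I)$ in absolute value. There are at most $I^I$ partitions, so

$$\langle e^\Delta\rangle\ge D_*/2.\tag{7}$$

We treat the two hypotheses together. Let $(\nu^\circ,\kappa^\circ,V)$ be $(\nu,\kappa,1)$ under $P$, and $(\nu',\kappa',e^\Delta)$ under $P'$. In both cases $T=\langle V\eta e^{-\kappa^\circ}\rangle$, its mean is $\langle V\rangle$, and $|V|\le e^{\bar\kappa}$. All norms below are $L^2$ norms for powers of $\nu^\circ$.

**Step 2: the variance.** For $1\le k\le I$, let $G^k_0(z_1,\dots,z_k)=\langle Ve_{z_1}\cdots e_{z_k}\rangle$. We claim that

$$\|G_0^k\|^2\lesssim D_*.\tag{8}$$

For nonempty $B\subseteq S$, put $g_B(x_B)=\sum_{x_{S\setminus B}}g\,V_{S\setminus B}$. Expanding each $e_{z_j}$ writes $G_0^k$ as a sum of boundedly many terms $g_B((z_1)_{B_1},\dots,(z_k)_{B_k})$. Here $B_1,\dots,B_k$ partition $B$, and a term is present only if each $B_j$ lies in the domain of $z_j$.

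The squared norm of such a term is $\sum g_B^2\prod_j\kappa^\circ_{B_j}\le\sum g_B^2\rho_B$. For $B=S$, the last sum is $D_*$.

For $B\ne S$, we have $|V_{S\setminus B}|\lesssim\rho_{S\setminus B}\max_C|h_C|$, where $C$ ranges over the nonempty subsets of $S\setminus B$. Cauchy–Schwarz and (5) give

$$g_B^2\lesssim\sum_C\sum_{x_{S\setminus B}}|g|\,\rho_{S\setminus B}\,h_C^2 .$$

Multiply by $\rho_B$, sum over $x_B$, and apply (6). This proves (8).

Since $\nabla_z\eta=\eta e_z$, the kernels of $T$ in (4) are the $G_0^k$. They vanish for $k>I$. Thus $\operatorname{Var}T\lesssim D_*$ under both hypotheses.

Let $\theta=\langle e^\Delta\rangle$. Applying Cauchy–Schwarz to $\int(T-\theta/2)\,d(B_{P'}-B_P)$ gives

$$\theta^2\le4H^2(B_P,B_{P'})\big(\operatorname{Var}_PT+\operatorname{Var}_{P'}T+\theta^2/2\big).$$

With (7), this yields

$$-\log\mathrm{Aff}(B_P,B_{P'})\ge H^2(B_P,B_{P'})\gtrsim\min(1,D).\tag{9}$$

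**Step 3: degrees.** For a nonempty partial image $x$ and a dataset $\eta$, define the degree

$$\deg_x(\eta)=[\,x\,\eta\,e^{3\bar\kappa}\,].$$

It increases with the dataset, and it vanishes unless the domain of $x$ lies in $S$.

Let $\zeta$ be a Poisson process with intensity $2\nu^\circ$. Fix $x$. Let $m(p,r)$ be the supremum of $\mathbb E\deg_x(\eta(\zeta+\chi))^p$ over fixed configurations $\chi$ with at most $r$ points.

The product $x\,\eta(\chi)$ is a sum of at most $(1+r)^{I-1}$ nonempty partial images. Also $\mathbb E\,\eta(\zeta)e^{3\bar\kappa}\le e^{5\bar\kappa}\le5^I\rho$. By (5),

$$m(1,r)\le5^I(1+r)^{I-1}.$$

The degree is a sum of nonnegative terms indexed by sets of at most $I$ points of $\zeta$. Expand one factor of its $(p+1)$-th power in this way and apply the Mecke equation. This gives $m(p+1,r)\le m(1,r)\,m(p,r+I)$. Therefore

$$m(p,0)\le\big(5^I(pI)^{I-1}\big)^p .$$

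Fix a large constant $M=M(I)\ge6I+4$, and apply Markov's inequality with $p=\lceil M\log n\rceil$. We obtain a number $L=C_0(\log n)^{I-1}\ge1$, with $C_0=C_0(I)$, such that

$$\Pr\big(\deg_x(\eta(\zeta))>L\big)\le n^{-M}\quad\text{for every }x.\tag{10}$$

Call a dataset *regular* if each of its points has degree at most $2^IL$. Sub-datasets of a regular dataset are regular. Deleting a point $x$ changes $T$ by $\langle x\eta e^{-\kappa}\rangle$. On a regular dataset, this change is at most $2^IL$ in absolute value.

For a partial image $z$ and a view $i$ in its domain,

$$\deg_{z_i}(\eta(\zeta+z))=\sum_{B\ni i}\deg_{z_B}(\eta(\zeta)),$$

where $B$ ranges over subsets of the domain of $z$. By the Mecke equation and (10), $\eta(\zeta)$ fails to be regular with probability at most $2nI2^In^{-M}$. This is at most $0.1$ when $M$ is large enough.

**Step 4: concentration after deletion.** Fix $s\ge1$. Call a dataset *typical* for the hypothesis under consideration if deleting at most $C_1s$ of its points can leave a regular dataset $\eta'$ with

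$$|T(\eta')-\langle V\rangle|\le C_1\big(\sqrt{sD_*}+Ls\big).$$

We claim that, for a suitable $C_1=C_1(I)$, the data are atypical with probability less than $e^{-s}$.

Suppose instead that the atypical event $\mathcal E$ has probability at least $e^{-s}$. Let $\mathsf R$ be the law of $\omega$ whose density $f$, relative to the Poisson law, is proportional to $1_{\mathcal E}+e^{-s}/10$. Then $\mathsf R(\mathcal E)\ge0.9$, and the relative entropy of $\mathsf R$ is at most $2s$.

Let $F_t(\omega)=\mathbb Ef(\omega+\omega')$, where $\omega'$ is Poisson with intensity $(1-t)\nu^\circ$. Start a birth process $(\omega_t)_{0\le t\le1}$ from the empty configuration. It adds the point $z$ at rate $\beta_t(z)\nu^\circ(z)$, where

$$\beta_t(z)=F_t(\omega_{t-}+z)/F_t(\omega_{t-}).$$

These rates are bounded, because $f$ is bounded above and away from zero. This is the Doob transform of the Poisson process, so $\omega_1$ has law $\mathsf R$. Put $\phi(\beta)=\beta\log\beta-\beta+1$. Dynkin's formula for $\log F_t(\omega_t)$ gives

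$$\mathbb E\int_0^1\sum_z\phi(\beta_t(z))\,\nu^\circ(z)\,dt=\mathbb E\log f(\omega_1)\le2s .$$

Realize this process from a Poisson measure of triples $(t,z,u)$ with intensity $dt\,\nu^\circ(z)\,du$, for $u\ge0$. We use three thinnings:

- $\omega$ keeps the triples with $u\le\beta_t(z)$;
- $\xi$ keeps those with $u\le\min(\beta_t(z),2)$;
- $\zeta$ keeps those with $u\le2$.

Then $\zeta$ is as in Step 3, and $\xi_t$ is contained in both $\omega_1$ and $\zeta$. Put $a_t=\min(\beta_t,2)-1\in[-1,1]$. The inequalities $(\beta-2)_+\le\phi(\beta)$ and $(\min(\beta,2)-1)^2\le3\phi(\beta)$ give

$$\mathbb E|\omega_1\setminus\xi_1|\le2s,\qquad\mathbb E\int_0^1\|a_t\|^2dt\le6s.\tag{11}$$

For $k\ge0$, define

$$G_t^k(z_1,\dots,z_k)=\langle V\eta(\xi_t)e^{-t\kappa^\circ}e_{z_1}\cdots e_{z_k}\rangle .$$

Then $G^0_0=\langle V\rangle$, $G_1^0=T(\eta(\xi_1))$ and $G^{I+1}=0$. Let $\widetilde\xi$ be the compensated counting measure of $\xi$. For $y=(z_1,\dots,z_k)$,

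$$G_t^k(y)=G_0^k(y)+\int_0^t\sum_zG^{k+1}_{r-}(y,z)\,\widetilde\xi(dr,z)+\int_0^t(G_r^{k+1}a_r)(y)\,dr.\tag{12}$$

Here $(Ga)(y)=\sum_zG(y,z)a(z)\nu^\circ(z)$.

We bound the last term of (12) for $1\le k<I$. Since $|V\eta(\xi_t)e^{-t\kappa^\circ}|\le\eta(\zeta)e^{2\bar\kappa}$, the absolute row and column sums of the kernel satisfy

$$\sum_z|G_t^{k+1}(y,z)|\,\nu^\circ(z)\le[\,e_{z_1}\cdots e_{z_k}\,\eta(\zeta)\,e^{2\bar\kappa}\kappa^\circ\,],$$

$$\sum_y|G_t^{k+1}(y,z)|\,(\nu^\circ)^{\otimes k}(y)\le[\,e_z\,\eta(\zeta)\,e^{2\bar\kappa}(\kappa^\circ)^k\,].$$

Because $(\kappa^\circ)^k\le k!\,e^{\bar\kappa}$, each right side is bounded by a sum of boundedly many degrees in $\eta(\zeta)$. Call $y$, or $z$, *heavy* if one of the degrees in its bound exceeds $L$. By (10), each fixed $y$ or $z$ is heavy with probability $\lesssim n^{-M}$.

Split the kernel into two parts.

- The part on which neither argument is heavy has operator norm $\lesssim L$, by Schur's test.
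- The other part has entries $\lesssim(n+|\zeta|)^I$. By Cauchy–Schwarz, its expected squared Hilbert–Schmidt norm is $\lesssim n^{k+1}n^{2I}n^{-M/2}\le1/n$.

Since $\|a_t\|^2\le n$, we conclude that

$$\mathbb E\|G_t^{k+1}a_t\|^2\lesssim L^2\,\mathbb E\|a_t\|^2+1 .$$

The splitting is used pathwise, so it need not be adapted.

Let $u_k=\sup_t\mathbb E\|G_t^k\|^2$. The martingale term in (12) has mean squared norm at most $2u_{k+1}$. With (8) and (11), this gives

$$u_k\lesssim D_*+u_{k+1}+L^2s\qquad(1\le k\le I).$$

Hence $u_1\lesssim D_*+L^2s$. Applying (12) with $k=0$, we get

$$\mathbb E|T(\eta(\xi_1))-\langle V\rangle|\le\sqrt{2u_1}+\sqrt{6su_1}\lesssim\sqrt{sD_*}+Ls .$$

The dataset $\eta(\xi_1)$ is obtained from $\eta(\omega_1)$ by deleting at most $I|\omega_1\setminus\xi_1|$ points. It is regular whenever $\eta(\zeta)$ is. For large $C_1$, Markov's inequality therefore shows that $\eta(\omega_1)$ is typical with probability at least $0.7$. This contradicts $\mathsf R(\mathcal E)\ge0.9$ and proves the claim.

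**Step 5: conclusion.** Suppose that one dataset is typical for both hypotheses, with regular sub-datasets $\eta'$ and $\eta''$. Their intersection is obtained from each of them by at most $C_1s$ deletions. By (7),

$$D_*/2\le2C_1\big(\sqrt{sD_*}+Ls\big)+2^{I+1}C_1Ls .$$

This is false for $s=cD_*/L$, if $c=c(I)>0$ is small enough.

If this $s$ is at least $3$, the two typical events are disjoint, and each has probability at least $1-e^{-s}$ under its own hypothesis. Cauchy–Schwarz on one typical event and on its complement gives

$$\mathrm{Aff}(B_P,B_{P'})\le2e^{-s/2}\le e^{-s/4}.$$

If $s<3$, then $D/L\lesssim\min(1,D)$, and (9) already gives the required bound. ∎

## D Proof of Theorem 2(b)

For $0<t<1$, let $P_t=(1-t)P+tP'$, with associated intensities $\nu_t$ and $\kappa_t$. We bound the Fisher information of $t\mapsto B_{P_t}$.

Let $F$ be a bounded function of the dataset. For $x\in\mathcal X_S$, put $\partial_x=\prod_{i\in S}\nabla_{x_i}$. Adding a partial image to $\omega$ has the same effect on the dataset as adding its views separately. On functions of the dataset, we therefore have, for $z\in\mathcal X_C$,

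$$\nabla_z=\sum_{\emptyset\ne B\subseteq C}\partial_{z_B},\qquad\partial_z=\sum_{\emptyset\ne B\subseteq C}(-1)^{|C\setminus B|}\nabla_{z_B}.\tag{13}$$

Differentiate the Poisson probabilities and use the first identity:

$$\frac d{dt}\mathbb E_tF=\sum_z(\nu'-\nu)(z)\,\mathbb E_t\nabla_zF=\sum_S\sum_{x\in\mathcal X_S}\Delta_S(x)\,\mathbb E_t\partial_xF .$$

Put $\psi_S=\Delta_S/\rho_S(\kappa_t)$ and $D(t)=\sum_S\sum_x\psi_S^2\,\rho_S(\kappa_t)$. Decompose

$$\Delta_S=\sum_{\pi\in\Pi(S)}\psi_S\prod_{C\in\pi}\kappa_{t,C}.$$

In the term for $\pi=\{C_1,\dots,C_k\}$, write $\partial_x=\prod_j\partial_{x_{C_j}}$ and apply the second identity in (13) to each factor. The derivative becomes a sum of boundedly many terms

$$\pm\sum_x\psi_S(x)\,\mathbb E_t\big[\nabla_{x_{B_1}}\cdots\nabla_{x_{B_k}}F\big]\prod_j\kappa_{t,C_j}(x_{C_j}),\qquad\emptyset\ne B_j\subseteq C_j .$$

The marginal of $\kappa_{t,C_j}$ on $B_j$ is at most $\kappa_{t,B_j}$. By Assumption 2, this is at most $\delta^{-1}\nu_t$ on $\mathcal X_{B_j}$. Cauchy–Schwarz and (4) now give

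$$\Big(\frac d{dt}\mathbb E_tF\Big)^2\lesssim\delta^{-I}D(t)\operatorname{Var}_tF .$$

The set of datasets is countable. At a fixed $t$, take $F$ to be the score $\frac d{dt}\log B_{P_t}$ on a finite set of datasets of positive probability, and zero elsewhere. Letting the set grow shows that the Fisher information satisfies $\mathcal I(t)\lesssim\delta^{-I}D(t)$.

For $t\le1/2$, we have $\rho_S(\kappa_t)\ge2^{-I}\rho_S(\kappa)+t\kappa'_S$. Lemma 2 then gives $D(t)\lesssim\widetilde D/t\lesssim D/t$. By symmetry, $D(t)\lesssim D/(1-t)$ for $t\ge1/2$. Consequently

$$H(B_P,B_{P'})\le\int_0^1\sqrt{\mathcal I(t)}\,dt\lesssim\sqrt{\delta^{-I}D}. \qquad ∎$$

## E Proof of Theorem 3

Write $\bar n=\bar n_{[I]}$. Let $p$, $p'$ and $r$ be densities of $P$, $P'$ and $\rho_{[I]}(\kappa)$ with respect to a common measure. Then $w=\bar n^2p/r\le\bar n$, and we set $w=0$ where $r=0$.

On the set $G=\{w\ge v\}$, we have $r+\bar np'\le\bar n^2(p+p')/v$. Therefore

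$$\widetilde D\ge v\int_G\frac{(p-p')^2}{p+p'}\ge\frac v2\Big(\int_G|p-p'|\Big)^2 .$$

Put $\tau=P(w<v)$. Since $\mathrm{TV}(P,P')=\int(p-p')_+\le\tau+\int_G|p-p'|$, Lemma 2 and Theorem 2(a) give

$$-\log\mathrm{Aff}(B_P,B_{P'})\gtrsim\frac{v}{(\log n)^{I-1}}\big(\mathrm{TV}(P,P')-\tau\big)_+^2 .$$

Also $NH^2\ge N\,\mathrm{TV}^2/2$. Lemma 1 now proves the bound.

For complete sharing, compare with the Poisson model in which $n_{[I]}=n$ and all other $n_C$ vanish. In that model the number of images is observed, and it equals $n$ with probability at least $1/(e\sqrt n)$. The affinity for exactly $n$ images is thus at most $e\sqrt n$ times the Poisson affinity. ∎

## F Proofs of Theorem 4 and Corollary 5

**Theorem 4.** Let $u_1,\dots,u_I$ be the extra pixels. Their law is a common factor of every term of $\rho_{[I]}(\kappa)$, so $w$ does not depend on them. Divide $[0,U]$ into $d$ equal intervals, and let $j$ be the index of the interval containing $|u_1|$. For $\theta\in\{-1,1\}^d$ and $0<a\le1/2$, define

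$$\frac{dP_\theta}{dP}=1+a\,\theta_j\,1_{\{w\le v\}}\prod_{i=1}^I\operatorname{sign}(u_i).$$

Integrating out any one view removes the perturbation. Hence $P_\theta\in\mathcal N(P)$. Moreover, $\mathrm{TV}(P_\theta,P_{\theta'})$ is at least $a/(2d)$ times the Hamming distance between $\theta$ and $\theta'$.

Suppose that $\theta$ and $\theta'$ differ in one coordinate. Only $S=[I]$ contributes to $D$. Since $P_\theta+P_{\theta'}\ge P$, its denominator is at least the measure $\rho_{[I]}(\kappa)$ computed from $P$. It follows that

$$D(P_\theta,P_{\theta'})\le\frac{4a^2}d\,\mathbb E_P\big[w1_{\{w\le v\}}\big]\le\frac{4a^2v}d,\qquad H^2(P_\theta,P_{\theta'})\le\frac{a^2}d .$$

By Theorem 2(b), the squared Hellinger distance between the laws of all the observed data is $\lesssim\delta^{-I}a^2(N+v)/d$. Choose

$$a=c\,\delta^{I/2}\min\big\{1,\sqrt{d/(N+v)}\big\},$$

with $c=c(I)$ so small that these laws are within total variation $1/2$.

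Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then says that every estimator of $\theta$ has worst-case expected Hamming error at least $d/4$. Rounding $\widetilde P$ to the nearest $P_\theta$ at most doubles its error. So the worst-case risk of $\widetilde P$ is at least $a/16$. ∎

**Corollary 5.** Under $P_b$, each $i_\pi$ is a sum of $b$ independent, identically distributed, integrable variables with mean $k_\pi$. By (3), $b^{-1}\log w\to E(R)$ in probability.

For (a), choose $\alpha<\alpha'<E(R)$. Every law in $\mathcal N(P_b)$ has worth at least half that of $P_b$, because only the genuine term of $\rho_{[I]}$ changes. Its density with respect to $P_b$ is at most $3/2$. Apply Theorem 3 with $v=e^{\alpha'b}$ and $\gamma=1/b$. Both terms of the bound tend to zero.

For (b), we have $P_b(w\le d)\to1$. Theorem 4 with $v=d$ bounds the minimax risk below by a positive constant times $\sqrt{d/(N+d)}$. ∎
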